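# Square-Root Identifiers are Optimal for Attention under Finite Group Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim et al. (2022) showed that attention heads supplied with orthonormal node identifiers approximate the permutation equivariant basis, and proposed extending this to general discrete group actions. We determine the identifier dimension that the extension requires. For every transitive action on $N$ tokens, dimension $\tilde O(v\sqrt\mu)$ suffices for all basis tensors with at most $v$ ones per row. Here $\mu\le\sqrt N$ is the largest multiplicity in the permutation representation. Actions of Heisenberg groups give a matching lower bound in both parameters. For group convolution we find the optimum for each finite group: it is the square root of the smallest faithful representation dimension, up to polylogarithmic factors. Arbitrarily accurate equivariance is therefore quadratically cheaper than exact equivariance. The bounds match for heads with polylogarithmic logits, and an example shows that the lower bound fails if the logits are unrestricted.

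## 1 Introduction

A standard Transformer receives the structure of its input through token embeddings. For graphs, Kim et al. [1] turned this into a guarantee. Given orthonormal node identifiers and type identifiers, a head can approximate any basis tensor of a permutation equivariant linear layer [1, Lemma 1]. Their other expressiveness results follow from this lemma, and they conclude by proposing its extension to general discrete group actions.

With one orthonormal vector per token the extension is immediate, but it makes the model as wide as the number of tokens $N$. Two smaller encodings are known for basis tensors that permute the tokens. Positions can be encoded in a faithful representation of the group [6]. Alternatively, the group can be ignored and each permutation stored as an associative memory in dimension $\tilde O(\sqrt N)$ [11–13]. For the affine group of a prime field, both methods use about $\sqrt N$ dimensions.

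We show that $\tilde O(N^{1/4})$ dimensions suffice for convolution over any group of order $N$. This is a special case of a construction for all finite group actions (Theorem 1), whose dependence on sparsity and multiplicity is optimal (Theorem 2). For convolution, we also obtain matching bounds for each individual group, together with the trade-off between dimension and weight norm (Theorem 3).

## 2 Compressed Identifiers

Let a finite group $G$ act on a set $\mathcal X$ of $N\ge2$ tokens.

**Identifiers and Heads.** Token $x$ carries an identifier $P_x\in\mathbb R^d$. As in [1], the same identifiers serve all heads. A head is a matrix $M\in\mathbb R^{d\times d}$, the scaled product of its query and key projections. It computes
$$S_{xz}=P_x^\top MP_z,\qquad \alpha_{xz}=e^{S_{xz}}\Big/\sum_y e^{S_{xy}}.$$
The heads in [1] also have biases and see the input features. Our lower bounds cover them: set the features to zero and append a constant coordinate to $P_x$.

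**Spectral Codes.** We first sample a few irreducible representations of $G$ to obtain a code $\phi_x\in\mathbb R^m$ for each token. Each basis tensor acts on these codes through a linear map $T$.

**Compression.** We then draw independent Gaussian matrices $A,A'\in\mathbb R^{r\times m}$ and set $P_x=[A\phi_x,A'\phi_x]$. The first block is used for queries and the second for keys. The head for $T$ compares them through the $r\times r$ matrix $A'TA^\top$.

## 3 Theoretical Analysis

Below, $C$ denotes a sufficiently large absolute constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$ at fixed accuracy.

### 3.1 Preliminary: Equivariant Basis of a Group Action

A *basis tensor* $B\in\{0,1\}^{\mathcal X\times\mathcal X}$ is the indicator of an orbit of $G$ on pairs of tokens. These tensors span the equivariant linear maps [2]. The *valency* of $B$ is its largest row or column sum.

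In the *regular action*, $\mathcal X=G$ and $G$ acts by left multiplication. The basis tensors are then the shifts $x\mapsto xg$, and their combinations are the group convolutions.

**Definition 1.** A head *$\epsilon$-approximates* $B$ if $\alpha_{xz}\ge(1-\epsilon)/\sum_yB_{xy}$ whenever $B_{xz}=1$. Its *logit scale* is $(N^{-2}\sum_{x,z}S_{xz}^2)^{1/2}$.

Each nonempty row of $B$, once normalized, is then matched within total variation $\epsilon$. Empty rows are unconstrained, as in [1]. For fixed tensor order, the construction in [1] reaches accuracy $\epsilon$ with logit scale $O(\log(N/\epsilon))$.

**Definition 2.** The *multiplicity* $\mu$ of an action is the largest number of times that an irreducible complex representation occurs in $\mathbb C^{\mathcal O}$, over all orbits $\mathcal O\subseteq\mathcal X$. The *separating degree* $D$ of $G$ is the least integer such that the irreducible representations of degree at most $D$ have trivial common kernel.

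By Frobenius reciprocity, a multiplicity within an orbit is at most the corresponding degree. Hence $\mu\le\sqrt N$. The smallest faithful complex representation has dimension between $D$ and $D\log_2|G|$.

### 3.2 Can Identifiers be Smaller than a Representation?

They cannot if the attention matrix must be exactly equivariant.

**Proposition 1.** In the regular action, suppose that a head $\frac13$-approximates a basis tensor and satisfies $\alpha_{yx,yz}=\alpha_{xz}$ for all $x,y,z$. Then $d\ge D$.

Approximation is less demanding, since a head for a shift only has to rank the correct key first. A representation of dimension $m$ implements shifts by orthogonal matrices, which have Frobenius norm $\sqrt m$. The next lemma shows that the dimension needed after compression is governed by this norm.

**Lemma 1.** Let $\{\phi_x\}$ and $\{\psi_z\}$ each consist of at most $N$ vectors in $\mathbb R^m$ of norm at most $2$. Consider at most $N^2$ matrices $T$ satisfying $\|T\|_F\le F$ and $|T\phi_x|,|T^\top\psi_z|\le L$, where $L\ge1$. If $0<\eta\le1$ and
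$$r\ge C\log(2N)\left(L^2/\eta^2+F/\eta\right),$$
then there are $A,A'\in\mathbb R^{r\times m}$ such that, for all $x,z,T$,
$$\left|\langle (A'TA^\top)A\phi_x,\,A'\psi_z\rangle-\langle T\phi_x,\psi_z\rangle\right|\le\eta .$$
Moreover, $|A\phi_x|,|A'\psi_z|\le3$ and $\|A'TA^\top\|\le3\|T\|(2+\sqrt{m/r})$.

### 3.3 Square-Root Identifiers are Optimal

Our first theorem applies to every finite action. All proofs are in Appendix A.

**Theorem 1.** Consider an action with $s$ orbits and multiplicity $\mu$. For all $v\ge1$ and $0<\epsilon<1$, there are identifiers of dimension
$$d\le C\,s^2\,v\sqrt\mu\;\epsilon^{-2}\log^4(2N/\epsilon)$$
on which every basis tensor of valency at most $v$ is $\epsilon$-approximated by a head with $|S_{xz}|\le2\log(2N/\epsilon)$.

The product $v\sqrt\mu$ cannot be reduced, even when both factors are large.

**Theorem 2.** Let $v\ge1$ and $\mu\ge3$ be powers of the same prime. There is a transitive action on $N=v^2\mu^3$ tokens, with multiplicity $\mu$ and all valencies at most $v$, for which the following holds. If every basis tensor is $\frac13$-approximated by a head of logit scale at most $\Lambda$, then
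$$d\ge\frac{v\sqrt\mu}{3\Lambda}.$$

Theorems 1 and 2 match in the worst case over transitive actions. For the regular action, we obtain bounds that match for each group.

**Theorem 3.** Consider the regular action of any group of order $N\ge2$ with separating degree $D$.

1. For every $d\ge C\sqrt D\log^3(2N)$, there are identifiers with $|P_x|\le1$ that have the following property. For every $0<\epsilon<1$, each basis tensor is $\epsilon$-approximated by a head with
$$|S_{xz}|\le C\log^2(2N/\epsilon),\qquad \|M\|\le C\big(1+\sqrt{D/d}\big)\log^3(2N/\epsilon).$$
2. Suppose that each basis tensor is $\frac13$-approximated by a head. If all these heads have logit scale at most $\Lambda$, then $d\ge\sqrt D/(3\Lambda)$. If all $|P_x|\le1$, then some head has $\|M\|\ge\frac13\sqrt{D/d}$.

The identifiers in part 1 do not depend on $\epsilon$. They therefore give arbitrary precision in the sense of [1, Lemma 1], at about the square root of the dimension required by Proposition 1.

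The upper bounds pass to layers. In a transitive action, give each basis tensor $B^h$ one head and multiply its value weights by its valency $v_h$. The result approximates $X\mapsto\sum_hB^hXw_h$ with error at most $2\epsilon\sum_hv_h\max_z|X_zw_h|$ at each token.

## 4 Related Work

**Attention and Equivariance.** Zhou et al. [3] and Müller and Morris [4] reduce the identifier size or head count of [1] for the symmetric group acting on tuples. Other groups have been handled through relative encodings [5] and orthogonal representations [6]. Ông and Bökman [7] study the cost of enforcing exact equivariance in attention.

The smallest faithful dimension also governs exact compositional memories with affine readouts [8], and it appears empirically in trained matrix memories [9]. Our heads can be smaller because each applies a single group element, so their matrices need not compose.

**Capacity of Attention.** Likhosherstov et al. [10] approximate a sparse attention matrix in logarithmic dimension, with embeddings chosen for that matrix. With fixed embeddings, associative memories [11, 12] and Adler's multihead construction [13] store a permutation at width $\tilde O(\sqrt N)$. Lemma 1 is a version of this known quadratic capacity principle, proved by Johnson–Lindenstrauss arguments. Our contribution is to construct codes of small Frobenius norm for every action and to show that the resulting dimensions are optimal.

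**Quasirandom Groups.** The Fourier estimate behind our lower bounds (Lemma 2) is the mixing argument of Gowers [14] and Babai, Nikolov and Pyber [15]. Moore and Russell [16] use related estimates to bound the dimension of approximate representations, which they construct by compressing irreducible ones. They ask for approximate matrix identities, whereas we ask for correct attention weights.

## 5 Examples

**Regular Actions.** At polylogarithmic logit scale, Theorem 3 gives the following values. Here $p\ge5$ is prime.

| Group | $N$ | $D$ | Optimal $d$ |
|---|---|---|---|
| Abelian | any | $1$ | $\tilde O(1)$ |
| $\mathrm{PSL}_2(p)$ | $\Theta(p^3)$ | $\Theta(p)$ | $\tilde\Theta(N^{1/6})$ |
| Affine group of $\mathbb F_p$ | $p(p-1)$ | $p-1$ | $\tilde\Theta(N^{1/4})$ |

Since $D\le\sqrt N$, the last row is the worst case. It arises with the edge tokens of [1], because the affine group acts regularly on the directed edges of the complete graph on $\mathbb F_p$.

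**Unrestricted Logits.** The lower bound of order $\sqrt D$ becomes false when the logits may be arbitrarily large.

**Proposition 2.** There are groups with $D\to\infty$ whose regular actions admit identifiers of dimension $O(D^{0.397})$ on which every basis tensor can be approximated to arbitrary precision.

## 6 Conclusion

The basis approximation of [1] extends to every finite group action. At polylogarithmic logit scale, the required dimension is $\tilde\Theta(v\sqrt\mu)$ in the worst case over transitive actions, and $\tilde\Theta(\sqrt D)$ for each regular action.

Like [1, Lemma 1], our bounds concern one head per basis tensor on shared identifiers. They do not restrict deep networks that recompute identifiers with MLPs. Particular non-regular actions can do better than Theorem 1, and we have not optimized its dependence on $s$ or $\epsilon$. We also leave open the optimal dimension with unrestricted logits.

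## A Proofs

### A.1 Extended Preliminary

Write $\lambda=\log(2N)$. Irreducible representations $\rho$ are taken to be unitary, with degree $d_\rho$. Averages over finite sets are uniform.

**Gaussian Estimates** [17]. Let $A\in\mathbb R^{r\times m}$ have independent $\mathcal N(0,1/r)$ entries. There is an absolute constant $C_1$ such that, if $\delta=C_1\sqrt{\lambda/r}\le1$, each of the following fails with probability at most $(2N)^{-10}$.

- **(G1)** For fixed $y,y'$, we have $|\langle Ay,Ay'\rangle-\langle y,y'\rangle|\le\delta|y||y'|$.
- **(G2)** For a fixed matrix $R$ and a standard Gaussian vector $\xi$, we have $|R\xi|\le C_1\sqrt\lambda\,\|R\|_F$.
- **(G3)** On a fixed $k$-dimensional subspace, $A$ has norm at most $2+\sqrt{k/r}$.

**Bernstein's Inequality** [18, Theorem 2.10]. Suppose that a real random variable satisfies $\mathbb E|Y|^p\le p!\,b^{p-1}$ for all integers $p\ge2$. Then the average of $\ell$ independent copies is within $2\sqrt{bt/\ell}+bt/\ell$ of $\mathbb EY$ with probability at least $1-2e^{-t}$.

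**Whitening.** Restricting to the span of the identifiers and changing basis preserves all logits, after the corresponding change of $M$. In a lower bound involving logit scale, we may therefore assume $\mathbb E_xP_xP_x^\top=I$. Then $\mathbb E_x|P_x|^2\le d$, and the logit scale of a head equals $\|M\|_F$.

**Mixing.** For $P:G\to\mathbb R^d$, let $P^\rho$ be its coordinatewise projection onto the span of the matrix entries of $\rho$. Define
$$w_\rho=\mathbb E_x|P^\rho_x|^2,\qquad \Gamma_g=\mathbb E_xP_xP_{xg}^\top,\qquad \Gamma_g^\rho=\mathbb E_x\overline{P^\rho_x}\,(P^\rho_{xg})^\top .$$
By Parseval's identity, $\sum_\rho w_\rho=\mathbb E_x|P_x|^2$.

**Lemma 2.** We have $\Gamma_g=\sum_\rho\Gamma^\rho_g$, and $\Gamma_g^\rho$ is a linear function of $\rho(g)$. For any set $\mathcal R$ of irreducible representations,
$$\mathbb E_g\Big\|\sum_{\rho\in\mathcal R}\Gamma^\rho_g\Big\|_F^2\le\sum_{\rho\in\mathcal R}\frac{w_\rho^2}{d_\rho}.$$

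*Proof.* The functions $\sqrt{d_\rho}\,\rho_{ab}$ form an orthonormal basis of $L^2(G)$. Write coordinate $i$ of $P_x^\rho$ as $\sqrt{d_\rho}\operatorname{tr}(F_i^*\rho(x))$, so that $w_\rho=\sum_i\|F_i\|_F^2$.

Orthogonality removes the cross terms between different representations and gives $(\Gamma_g^\rho)_{ij}=\operatorname{tr}(F_j^*F_i\rho(g))$. This entry has mean square
$$\|F_j^*F_i\|_F^2/d_\rho\le\|F_i\|_F^2\|F_j\|_F^2/d_\rho.$$
Sum over $i,j$, and use orthogonality in $g$ to sum over $\rho$. ∎

### A.2 Proof of Proposition 1

Subtract from each row of $S$ its mean. The resulting matrix has entries $P_x^\top M(P_z-\mathbb E_yP_y)$, so it has rank at most $d$. It also equals the row-centered matrix $(\log\alpha_{xz})$, so it is $G$-invariant.

Left translation by $y$ therefore sends row $x$ to row $yx$. The rows attain their unique maxima at different positions, so their span is a faithful representation. Its irreducible constituents have degree at most $d$ and trivial common kernel. ∎

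### A.3 Proof of Lemma 1

Draw $A,A'$ independently as in Section A.1. We use fewer than $10N^4$ instances of (G1)–(G3), so they hold simultaneously with positive probability. By (G1), $|A\phi_x|^2\le2|\phi_x|^2<9$, and likewise $|A'\psi_z|^2<9$.

Fix $T$, $\phi=\phi_x$ and $\psi=\psi_z$. We may assume $\phi\neq0$. Let $\Pi$ be the orthogonal projection onto $\phi^\perp$, and put
$$y=A^\top A\phi=\frac{|A\phi|^2}{|\phi|^2}\phi+\Pi A^\top A\phi .$$
The matrix $A\Pi$ is independent of $A\phi$. Given $A\phi$, the last term is thus distributed as $r^{-1/2}|A\phi|\,\Pi\xi$ for a standard Gaussian $\xi$. Applying (G2) to $T\Pi$ gives $|Ty|\le2L+3\delta F$.

Now apply (G1) to $A$, and then to $A'$ conditionally on $A$:
$$|\langle Ty,\psi\rangle-\langle T\phi,\psi\rangle|=|\langle A\phi,AT^\top\psi\rangle-\langle\phi,T^\top\psi\rangle|\le2\delta L,$$
$$|\langle A'Ty,A'\psi\rangle-\langle Ty,\psi\rangle|\le2\delta(2L+3\delta F).$$
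The total error is at most $6\delta L+6\delta^2F$, which is at most $\eta$ by the assumption on $r$.

Finally, (G3) gives $\|A\|\le2+\sqrt{m/r}$. The range of $TA^\top$ has dimension at most $r$ and is independent of $A'$. Hence $A'$ has norm at most $3$ on it, which proves the operator norm bound. ∎

### A.4 Proof of Theorem 1

Set $\tau=\log(2N/\epsilon)$ and $\eta=\epsilon/(4\tau)$. Fix orbits $\mathcal X_1,\mathcal X_2$, possibly equal, of sizes $N_1,N_2$. We first handle the basis tensors $B$ of valency at most $v$ that are supported on $\mathcal X_1\times\mathcal X_2$.

**Decomposition.** Let $n_{\rho,i}\le\mu$ be the multiplicity of $\rho$ in $\mathbb C^{\mathcal X_i}$. Identify this space unitarily with $\bigoplus_\rho\mathbb C^{n_{\rho,i}\times d_\rho}$, where $g$ acts on a block by $U\mapsto U\rho(g)^\top$.

Let $U^\rho_x$ be the block of the standard basis vector $e_x$. The product $U^\rho_x(U^\rho_x)^*$ is constant on $\mathcal X_i$. Its sum over $\mathcal X_i$ is $d_\rho I$, because the $e_x$ form an orthonormal basis. Hence
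$$U^\rho_x(U^\rho_x)^*=(d_\rho/N_i)\,I\qquad(x\in\mathcal X_i).\tag{1}$$

By Schur's lemma, the equivariant map $e_x\mapsto\sum_zB_{xz}e_z$ acts on each block as left multiplication by an $n_{\rho,2}\times n_{\rho,1}$ matrix $T_\rho$. Since the row and column sums of $B$ are at most $v$,
$$B_{xz}=\sum_\rho\operatorname{tr}\big((U_z^\rho)^*T_\rho U_x^\rho\big),\qquad \|T_\rho\|\le v,\qquad\sum_\rho d_\rho\|T_\rho\|_F^2=\|B\|_F^2\le v\min(N_1,N_2).\tag{2}$$

**One Sample.** Define probability distributions $\pi_i(\rho)=n_{\rho,i}d_\rho/N_i$ and $\pi=(\pi_1+\pi_2)/2$. Draw $\rho\sim\pi$ and a standard complex Gaussian $\xi\in\mathbb C^{d_\rho}$. Put
$$f_x=U_x^\rho\,\xi/\sqrt{\pi(\rho)},\qquad\beta_i=\frac{d_\rho\|T_\rho\|_F^2}{N_i\,\pi(\rho)}.$$
The vectors $f_x$ do not depend on $B$.

Let $x\in\mathcal X_1$ and $z\in\mathcal X_2$. By (2), $\mathbb E f_z^*T_\rho f_x=B_{xz}$. By (1), the conditional means given $\rho$ of
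$$|f_x|^2,\quad |f_z|^2,\quad |T_\rho f_x|^2,\quad |T_\rho^*f_z|^2$$
are $\pi_1/\pi$, $\pi_2/\pi$, $\beta_1$ and $\beta_2$, respectively. Each ratio $\pi_i/\pi$ is at most $2$ and has mean $1$. From (2) and $\|T_\rho\|_F^2\le n_{\rho,i}v^2$, we obtain
$$\mathbb E\beta_i\le v,\qquad\beta_i\le2v^2,\qquad\|T_\rho\|_F^2=\tfrac12(n_{\rho,1}\beta_1+n_{\rho,2}\beta_2)\le\tfrac\mu2(\beta_1+\beta_2).\tag{3}$$

If $y$ is a linear image of $\xi$, then $|y|^2$ is a nonnegative combination of standard exponential variables. Convexity gives $\mathbb E|y|^{2p}\le p!\,(\mathbb E|y|^2)^p$. Applying this conditionally on $\rho$, together with Cauchy–Schwarz and (3), we get for $p\ge2$
$$\mathbb E|f_z^*T_\rho f_x|^p\le p!\,\mathbb E(2\beta_1)^{p/2}\le p!\,(2v)^{p-1},$$
$$\mathbb E\big(|T_\rho f_x|^2/v\big)^p\le p!\,\mathbb E(\beta_1/v)^p\le p!\,(2v)^{p-1}.$$
The same argument gives this moment bound for $|T_\rho^*f_z|^2/v$, $|f_x|^2$, $|f_z|^2$ and $\beta_i/v$.

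**Many Samples.** Take $\ell=\lceil Cv\lambda/\eta^2\rceil$ independent samples. Use the real part of $f_z^*T_\rho f_x$, so that all the variables above are real. Over all $B,x,z$ there are $O(N^4)$ of them. By Bernstein's inequality, we can fix samples for which every empirical average is within $\eta$ of its mean.

Let $\phi_x$ be the concatenation of the samples of $f_x$, divided by $\sqrt\ell$. Let $T$ be block diagonal with the sampled blocks $T_\rho$. We regard these as real vectors and matrices, which doubles squared Frobenius norms. Then
$$|\langle T\phi_x,\phi_z\rangle-B_{xz}|\le\eta,\qquad|\phi_x|^2,|\phi_z|^2\le2,\qquad|T\phi_x|^2,|T^\top\phi_z|^2\le2v,$$
and (3) gives $\|T\|_F^2\le4\mu\ell v$. We apply Lemma 1 with accuracy $\eta$ and
$$r=O\big(\lambda(v/\eta^2+\sqrt{\mu\ell v}/\eta)\big)=O\big(v\sqrt\mu\,\lambda^{3/2}/\eta^2\big).$$
The compressed scores are within $2\eta$ of $B$. Running the construction with $\eta/2$ in place of $\eta$ makes them within $\eta$, at the cost of a constant factor in $r$.

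**Attention.** For each ordered pair of orbits, reserve a query block and a key block of size $r$. They hold $A\phi_x$ on $\mathcal X_1$ and $A'\phi_z$ on $\mathcal X_2$, respectively, and are zero on other tokens. The total dimension is $2s^2r$, which is within the claimed bound.

Scale the head for $B$ by $\tau$. Then $|S_{xz}-\tau B_{xz}|\le\tau\eta$ on all of $\mathcal X\times\mathcal X$, so $|S_{xz}|\le2\tau$. If $B_{xz}=1$ and row $x$ has $k$ ones, then
$$\alpha_{xz}\ge\frac{e^{-2\tau\eta}}{k+Ne^{-\tau}}\ge\frac{e^{-\epsilon/2}}{k(1+\epsilon/2)}\ge\frac{1-\epsilon}{k}.\qquad∎$$

### A.5 Proof of Theorem 2

In the action below, each representation of large degree is useful to at most a $1/v$ fraction of the group elements. The identifiers must therefore spread over many representations, which strengthens the estimate of Lemma 2.

**The Action.** Put $q=v\mu$, and let $G=\mathbb F_q^3$ be the Heisenberg group with product
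$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ab').$$
Its center is $Z=\{(0,0,c)\}\cong\mathbb F_q$. The irreducible representations that are trivial on $Z$ have degree $1$. For each nontrivial character $\omega$ of $Z$, there is one irreducible representation on which $Z$ acts by $\omega$. It has degree $q$, and its character vanishes outside $Z$. Let $\mathcal R$ be the set of these representations of degree $q$.

Choose an additive subgroup $W\le\mathbb F_q$ of size $v$. Let $H=\{(u,0,0):u\in W\}$ and $\mathcal X=G/H$. Then $N=q^3/v=v^2\mu^3$. Since $H\cap Z$ is trivial, each $\rho\in\mathcal R$ occurs in $\mathbb C^{\mathcal X}$ with multiplicity $\mathbb E_{h\in H}\operatorname{tr}\rho(h)=q/v=\mu$. The other multiplicities are at most $1$.

For $g\in G$, the pairs $(xH,xgH)$ with $x\in G$ form a basis tensor of valency $|HgH|/|H|\le v$. Every basis tensor arises this way.

**Each Head Needs Correlation.** Whiten the identifiers and write $P_x=P_{xH}$ for $x\in G$. Let $M_g$ be the head for the basis tensor of $g$, so that $\|M_g\|_F\le\Lambda$.

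From query $xH$, this head gives weight at least $2/(3v)$ to $xgH$. The $q$ tokens $xgtH$ with $t\in Z$ are distinct, so the geometric mean of their weights is at most $1/q$. Therefore
$$P_x^\top M_g\big(P_{xg}-\mathbb E_{t\in Z}P_{xgt}\big)\ge\log\frac{2q}{3v}\ge\log2 .$$
By Lemma 2, $\Gamma_g-\mathbb E_{t\in Z}\Gamma_{gt}=\sum_{\rho\in\mathcal R}\Gamma_g^\rho$. Averaging over $x$ and applying Cauchy–Schwarz gives
$$\Big\|\sum_{\rho\in\mathcal R}\Gamma^\rho_g\Big\|_F\ge\frac{\log2}{\Lambda}\qquad\text{for every }g.\tag{4}$$

**Each Representation Serves Few Heads.** Projection onto $\rho$ commutes with translations. Thus $P^\rho$ is right $H$-invariant, and $\Gamma^\rho_{hgh^{-1}}=\Gamma^\rho_g$ for all $h\in H$.

For $g=(a,b,c)$ and $h=(u,0,0)$, we have $hgh^{-1}=g\cdot(0,0,ub)$. If $\rho\in\mathcal R$ has central character $\omega$, it follows that
$$\Gamma_g^\rho=\omega(ub)\,\Gamma_g^\rho\qquad\text{for all }u\in W.$$
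The pairing $(u,b)\mapsto\omega(ub)$ on $\mathbb F_q$ is nondegenerate, so exactly $q/v$ values of $b$ annihilate $W$. Consequently $\Pr_g[\Gamma^\rho_g\neq0]\le1/v$.

**Combining the Estimates.** Call $\rho\in\mathcal R$ *heavy* if $w_\rho>2d/v$, and *light* otherwise. Since $\sum_\rho w_\rho\le d$, at most $v/2$ representations are heavy. Hence, for at least half of all $g$, every heavy term in (4) vanishes. Applying Lemma 2 to the light representations gives
$$\frac{(\log2)^2}{2\Lambda^2}\le\mathbb E_g\Big\|\sum_{\rho\text{ light}}\Gamma_g^\rho\Big\|_F^2\le\sum_{\rho\text{ light}}\frac{w_\rho^2}{q}\le\frac{2d^2}{vq}.$$
As $vq=v^2\mu$ and $\frac12\log2>\frac13$, we conclude that $d\ge v\sqrt\mu/(3\Lambda)$. ∎

### A.6 Proof of Theorem 3

For the upper bound we need a well-separated orbit that uses only representations of degree at most $D$.

**Lemma 3.** There are a real orthogonal representation $\sigma$ of $G$, of dimension $m=O(D\lambda^2)$, and a unit vector $u$ such that
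$$\langle u,\sigma(t)u\rangle\le1-\gamma\quad\text{for all }t\ne e,\qquad\text{where }\gamma=\frac1{4\log_2N}.$$

*Proof.* Set $K_0=G$. While $K_{i-1}$ is nontrivial, choose an irreducible $\rho_i$ of degree at most $D$ that is nontrivial on it, and set $K_i=K_{i-1}\cap\ker\rho_i$. These subgroups are normal in $G$, and the numbers $k_i=\log_2[K_{i-1}:K_i]$ sum to $\log_2N$.

Let $t\in K_{i-1}\setminus K_i$. The normal closure of $\rho_i(t)$ in $\rho_i(G)$ lies in $\rho_i(K_{i-1})$, which has order $2^{k_i}$. Each new generator at least doubles a subgroup, so this closure is generated by at most $k_i$ conjugates of $\rho_i(t)$.

The fixed space of the closure is proper and $G$-invariant, hence zero. It is also an intersection of at most $k_i$ subspaces of codimension $\operatorname{rank}(\rho_i(t)-I)$. Thus at least a $1/k_i$ fraction of the eigenvalues of $\rho_i(t)$ differ from $1$.

Choose an index $i$ with probability $k_i/\log_2N$, and choose $j$ uniformly among the units modulo $N$. Let $\rho$ be the Galois conjugate of $\rho_i$ with character $g\mapsto\operatorname{tr}\rho_i(g^j)$. Let $y$ be a uniformly random unit vector in its space, and define
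$$Y_t=1-\operatorname{Re}\,y^*\rho(t)y\in[0,2].$$
Given $\rho$, the mean of $y^*\rho(t)y$ is the average eigenvalue of $\rho(t)$.

If an eigenvalue $\zeta$ of $\rho_i(t)$ has order $o>1$, then $\zeta^j$ is uniform over the primitive $o$-th roots of unity. For $o=2$ their mean is $-1$. For $o>2$ there are at least two of them, and their sum is $0$ or $\pm1$. In either case the mean is at most $1/2$. Keeping only the index $i$ with $t\in K_{i-1}\setminus K_i$, we obtain
$$\mathbb EY_t\ge\frac{k_i}{\log_2N}\cdot\frac1{2k_i}=2\gamma .$$

Take $\ell=\lceil32\log_2^2N\rceil$ independent samples. By the Chernoff bound for $Y_t/2$, the average of $Y_t$ falls below $\gamma$ with probability at most $e^{-\ell\gamma/8}<1/N$. Some choice of samples therefore works for all $t\ne e$. Let $\sigma$ be the direct sum of the sampled representations, viewed over $\mathbb R$, and let $u=\ell^{-1/2}(y_1,\dots,y_\ell)$. The dimension is at most $2D\ell$. ∎

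**Part 1.** Put $\phi_x=\psi_x=\sigma(x)^{-1}u$ and $T_g=\sigma(g)^{-1}$, so that $T_g\phi_x=\phi_{xg}$. The score $\langle T_g\phi_x,\phi_z\rangle$ is $1$ for $z=xg$ and at most $1-\gamma$ otherwise.

Apply Lemma 1 with $L=1$, $F=\sqrt m$, $\eta=\gamma/4$ and $r=\lfloor d/2\rfloor$. Its condition on $r$ holds because $d\ge C\sqrt D\lambda^3$. After compression, the key $xg$ still leads every other key by at least $\gamma/2$.

Set $P_x=\frac15[A\phi_x,A'\phi_x]$, padded with a zero if $d$ is odd. Then $|P_x|\le1$. Let $\tau=(2/\gamma)\log(N/\epsilon)$, and let $M_g$ have $25\tau(A'T_gA^\top)^\top$ as its query–key block and zeros elsewhere. We obtain
$$\alpha_{x,xg}\ge\frac1{1+Ne^{-\tau\gamma/2}}\ge1-\epsilon,\qquad|S_{xz}|\le2\tau,\qquad\|M_g\|\le75\tau\big(2+\sqrt{m/r}\big).$$
These imply the stated bounds.

**Part 2.** By the minimality of $D$, some $t\ne e$ lies in the kernel of every irreducible representation of degree below $D$. The head $M_g$ gives weight at least $2/3$ to $xg$, and hence at most $1/3$ to $xgt$. Averaging the logit difference over $x$ gives
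$$\langle M_g,\Gamma_g-\Gamma_{gt}\rangle\ge\log2.$$

Representations with $d_\rho<D$ satisfy $\Gamma^\rho_g=\Gamma^\rho_{gt}$. With $w=\mathbb E_x|P_x|^2$, Lemma 2 and the triangle inequality therefore give
$$\big(\mathbb E_g\|\Gamma_g-\Gamma_{gt}\|_F^2\big)^{1/2}\le2\Big(\sum_{d_\rho\ge D}\frac{w_\rho^2}{d_\rho}\Big)^{1/2}\le\frac{2w}{\sqrt D}.$$
Thus some $g$ has $\|M_g\|_F\ge\sqrt D/(3w)$.

For the first claim, whiten so that $w\le d$ and $\|M_g\|_F\le\Lambda$. For the second, use $w\le1$ and $\|M_g\|_F\le\sqrt d\,\|M_g\|$. ∎

### A.7 Proof of Proposition 2

Let $4\mid k$, and take the extraspecial group $G=\mathbb F_2^k\times\mathbb F_2^k\times\mathbb F_2$ with product
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+a\cdot b').$$
Its only irreducible representation that is nontrivial on the center is faithful and has degree $2^k$. Hence $D=2^k$.

We use the well-known tensor-power bound on the sign-rank of Hadamard matrices. The matrix
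$$\begin{pmatrix}3&1&1&1\\1&-1&3&-1\\1&3&-1&-1\\1&-1&-1&3\end{pmatrix}$$
has the signs of $(-1)^{a\cdot b}$ on $\mathbb F_2^2$. Its first row is the sum of the others, so it has rank at most $3$. Factoring its $(k/4)$-th tensor power gives maps $y,y':\mathbb F_2^{k/2}\to\mathbb R^{3^{k/4}}$ with $\operatorname{sign}\langle y(a),y'(b)\rangle=(-1)^{a\cdot b}$.

Split vectors into halves, as in $a=(a_1,a_2)$. Give $x=(a,b,c)$ the identifier
$$P_x=\big[(-1)^cy(a_1),\ (-1)^cy(a_2),\ \theta(a,b)\big],$$
where $\theta(a,b)\in\{\pm1\}^{2k}$ encodes each bit $\beta$ of $(a,b)$ as $(-1)^\beta$. For $g=(a',b',c')$ and $z=(a'',b'',c'')$, define
$$S_{xz}=K\langle\theta(a+a',b+b'),\theta(a'',b'')\rangle+(-1)^{c+c'+c''+a'_2\cdot b'_2}\langle y(a_1),y'(b'_1)\rangle\langle y(a''_2),y'(b'_2)\rangle .$$
For fixed $g$, this is bilinear in $P_x$ and $P_z$.

For large $K$, the first term forces any maximizing key to satisfy $(a'',b'')=(a+a',b+b')$. On the two such keys, the second term has sign $(-1)^{c+c'+c''+a\cdot b'}$, which is positive exactly at $z=xg$. So $xg$ is the unique maximizer, and scaling the head gives arbitrary precision.

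The dimension is $2\cdot3^{k/4}+2k=O(D^{0.397})$, since $\frac14\log_23<0.397$. ∎
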